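# The Worst-Case Log Loss of Fisher Discriminant Probabilities with $k$ Basis Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher Discriminant Analysis and its sparse kernel versions output class probabilities through a Gaussian model. We determine how large the log loss of these probabilities can be when the model is false. Take $C$ classes and $k$-dimensional features with finite second moments, and plug in the true priors, class means and (nonsingular) pooled covariance. The supremum of the log loss over all such distributions is exactly
$$\frac{\kappa}{2}+\ln(C-\kappa),\qquad \kappa=\min(k,C-2).$$
With equal priors and $k\ge C-1$ it is $\max\{\ln C,(C-1)/2\}$. In that setting the probabilities are guaranteed to be no worse than the uniform forecast if and only if $C\le3$. For bounded kernels and a sufficient ridge, the general bound carries over to the test loss of Matching Pursuit Kernel Fisher Discriminant Analysis, up to a factor that tends to one with the sample size.

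## 1 INTRODUCTION

Fisher Discriminant Analysis (FDA) [Fisher, 1936] and its kernel form [Mika et al., 1999] use a distribution only through its first two moments. Diethe et al. [2009] run FDA in the span of $k$ greedily chosen examples and call the method Matching Pursuit Kernel Fisher Discriminant Analysis (MPKFDA). They bound its error rate using means and covariances alone. They also present it as a way of obtaining conditional probabilities from a sparse kernel machine, in contrast to the obstruction of Bartlett and Tewari [2007], and they propose a multi-class extension.

The error bound holds for non-Gaussian data, but the probabilities are justified only by a Gaussian model. Bounded kernel features with positive variance are never Gaussian. This raises a question. *What do the same moments guarantee about the probabilities, and how does the guarantee depend on the number of basis vectors?*

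We answer it exactly for the log loss. The worst case is $\kappa/2+\ln(C-\kappa)$, with $\kappa=\min(k,C-2)$. For two classes this says that the loss never exceeds one bit, whatever the distribution. For more classes, each of the first $C-2$ basis vectors makes the worst case larger. A large Fisher ratio does not help. With two classes the worst-case loss tends to $1/2$ as the ratio grows, although the error rate tends to zero.

Previous moment-based guarantees for discriminants concern the error rate [Lanckriet et al., 2003, Shawe-Taylor and Cristianini, 2003] or the Fisher ratio [Kim et al., 2006]. Efron [1975] compares FDA with logistic regression under the Gaussian model. Lakkapragada [2026] shows that FDA remains miscalibrated for certain non-Gaussian families. Grünwald and Dawid [2004] and Farnia and Tse [2016] construct forecasts that are minimax under moment constraints, and Mishra et al. [2012] maximise an expected maximum given a mean and covariance. We know of no earlier determination of the worst-case log loss of Fisher's own probabilities.

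Our proof bounds a log-partition function by a quadratic, as do Böhning [1992] and Jaakkola and Jordan [2000]. The two-class formulas below are direct applications of the latter bound. The new step is a matrix inequality, adapted to Fisher's weights, that splits the loss into one scalar problem per class without losing the sharp constant.

Section 2 fixes notation and Section 3 describes the forecasts. Section 4 proves the bounds and their sharpness. Section 5 gives examples, and Section 6 concludes.

## 2 PRELIMINARIES

Let $(\mathbf x,y)$ take values in $\mathbb R^k\times\{1,\dots,C\}$, where $k\ge1$, $C\ge2$ and $\mathbb E\|\mathbf x\|^2<\infty$. A prime denotes transposition, $\mathbf e_j$ is the $j$th unit vector, and logarithms are natural. The priors, class means and pooled covariance are
$$\pi_j=P(y=j)>0,\qquad \mu_j=\mathbb E[\mathbf x\mid y=j],\qquad \Sigma=\mathbb E[(\mathbf x-\mu_y)(\mathbf x-\mu_y)'].$$
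We write $H$ for the entropy of a probability vector, $h(u)=H(u,1-u)$, and $\mathrm{KL}$ for relative entropy.

Given a positive definite matrix $\Gamma\succeq\Sigma$, **Fisher's probabilities** are
$$p_j(\mathbf x)\propto\pi_j\exp\!\Big(-\tfrac12(\mathbf x-\mu_j)'\Gamma^{-1}(\mathbf x-\mu_j)\Big).\tag{1}$$
Their **log loss** is $L=\mathbb E[-\ln p_y(\mathbf x)]$. The uniform forecast has log loss $\ln C$.

The standard choice is $\Gamma=\Sigma$, and all lower bounds use it. Allowing $\Gamma\succeq\Sigma$ covers ridge regularisation. It also covers the sum of the two class covariances, to which the within-class matrix of Diethe et al. [2009] is proportional. Taking $P$ to be an empirical distribution turns each upper bound into a bound on the training loss.

Bounding each exponential in the normaliser of (1) by one gives the elementary estimate $L\le H(\pi)+k/2$. This shows that the loss is bounded, but it does not decide whether (1) can be worse than guessing.

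## 3 ALGORITHM

Let $\mathbf K$ be a kernel matrix with feature map $\phi$, and let $\mathbf i$ index $k$ linearly independent training examples. If $\mathbf R'\mathbf R=\mathbf K[\mathbf i,\mathbf i]^{-1}$, then the columns of $\mathbf R\mathbf K[:,\mathbf i]'$ are orthonormal coordinates of the data projected onto the span of those examples. Our results do not depend on how $\mathbf i$ is chosen.

---

**Algorithm 1** Fisher's probabilities on $k$ basis vectors

**Input:** kernel $\mathbf K$, labels, ridge $\lambda\ge0$.

1. choose $\mathbf i$, for instance by matching pursuit
2. compute the projected data $\mathbf R\mathbf K[:,\mathbf i]'$
3. compute their empirical priors $\hat\pi_j$, means $\hat\mu_j$ and pooled covariance $\hat\Sigma$

**Output:** the forecast (1) with $\hat\pi_j$, $\hat\mu_j$ and $\Gamma=\hat\Sigma+\lambda\mathbf I$, assumed positive definite.

---

For comparison we define a **rescaled forecast** from the same moments, assuming $\Sigma\succ0$. Let $\mathbf f(\mathbf x)\in\mathbb R^C$ be the affine least squares predictor of $\mathbf e_y$. Its residual $r=\mathbb E\|\mathbf e_y-\mathbf f\|^2$ lies in $(0,1-1/C]$. Put
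$$q_j(\mathbf x)\propto e^{2\beta f_j(\mathbf x)},\qquad \beta=\ln\frac{(C-1)(1-r)}{r}\ge0.\tag{2}$$

## 4 LOG LOSS ANALYSIS

### 4.1 PRELIMINARIES

We use the following result of Shawe-Taylor and Cristianini [2003] only in Section 4.3.

**Theorem 4.1** (Empirical and true means). *Take $m$ independent copies of a random vector of norm at most $R$ in a Hilbert space. With probability at least $1-\delta$, their average is within $R\big(2+\sqrt{2\ln(1/\delta)}\big)/\sqrt m$ of the expectation.*

The next lemma removes the geometry of the class means from the problem. For $a\in(0,1]$, $c\in\mathbb R$, $\pi\in(0,1)$, $d\in(0,a]$ and $p\in[0,1]$, define
$$\Psi(\pi,d,p)=-p\ln p+(p-\pi)\Big(\ln\pi+\frac{d(1-2\pi)}{2\pi}+c\Big)-(1-p)\sqrt{\frac{d(a-d)\,p}{\pi}}.$$

**Lemma 4.2** (Separating the classes). *For all $a\in(0,1]$, $c\in\mathbb R$ and $d_1,\dots,d_C\in(0,a]$,*
$$L\le\frac{(1-a)k+a(C-1)}2+\sum_{j=1}^C\max_{p\in[0,1]}\Psi(\pi_j,d_j,p).$$

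*Proof.* After an affine change of coordinates we have $\Gamma=\mathbf I$ and $\mathbb E\mathbf x=0$. Put $\mathbf B=\sum_j\pi_j\mu_j\mu_j'$, so that $\mathbb E\mathbf x\mathbf x'\preceq\mathbf I+\mathbf B$. Let $Z(\mathbf x)=\sum_j\pi_j\exp(\mu_j'\mathbf x-\|\mu_j\|^2/2)$. Then, with $p=p(\mathbf x)$,
$$L=H(\pi)-\tfrac12\operatorname{tr}\mathbf B+\mathbb E\ln Z,\qquad \ln Z=\sum_jp_j\big(\mu_j'\mathbf x-\tfrac12\|\mu_j\|^2\big)-\mathrm{KL}(p\|\pi).\tag{3}$$

*Change of space.* Square roots and quotients of vectors are taken coordinatewise. Let $V\subset\mathbb R^C$ be the hyperplane orthogonal to $\sqrt\pi$, and let $\mathbf P$ be the projection onto it. The vectors $\mathbf v_j=(\mathbf e_j-\pi)/\sqrt\pi$ lie in $V$ and satisfy $\sum_j\pi_j\mathbf v_j\mathbf v_j'=\mathbf P$.

Let $\mathbf M$ be the $C\times k$ matrix with rows $\sqrt{\pi_j}\,\mu_j'$. Its columns lie in $V$, and $\mathbf M'\mathbf v_j=\mu_j$ and $\mathbf M'\mathbf M=\mathbf B$. With $\mathbf D=\operatorname{diag}(d_j)$, define three operators on $V$:
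$$\mathbf G=\mathbf M\mathbf M',\qquad \mathbf N=\mathbf P\mathbf D\mathbf P,\qquad \mathbf T=\mathbf G+\mathbf N\succ0.$$
Put $\bar{\mathbf v}=\sum_jp_j\mathbf v_j$ and $\mathbf F=\operatorname{diag}(\sqrt{p/\pi})\,(\mathbf I-\sqrt p\sqrt p\,')$. The columns of $\mathbf F$ lie in $V$, and $\mathbf F\mathbf F'=\sum_jp_j\mathbf v_j\mathbf v_j'-\bar{\mathbf v}\bar{\mathbf v}'$.

*A quadratic bound.* We have
$$\sum_jp_j\mu_j'\mathbf x=\bar{\mathbf v}'\mathbf M\mathbf x\le\tfrac12\bar{\mathbf v}'\mathbf T\bar{\mathbf v}+\tfrac12(\mathbf M\mathbf x)'\mathbf T^{-1}\mathbf M\mathbf x$$
and $\|\mu_j\|^2=\mathbf v_j'(\mathbf T-\mathbf N)\mathbf v_j$. Hence
$$\ln Z\le\tfrac12(\mathbf M\mathbf x)'\mathbf T^{-1}\mathbf M\mathbf x-\tfrac12\operatorname{tr}(\mathbf T\mathbf F\mathbf F')+\tfrac12\sum_jp_j\mathbf v_j'\mathbf N\mathbf v_j-\mathrm{KL}(p\|\pi).\tag{4}$$
The expectation of $(\mathbf M\mathbf x)'\mathbf T^{-1}\mathbf M\mathbf x$ is at most $\operatorname{tr}\mathbf T^{-1}(\mathbf G+\mathbf G^2)$. Using $\mathbf G=\mathbf T-\mathbf N$ twice,
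$$\begin{aligned}\operatorname{tr}\mathbf T^{-1}(\mathbf G+\mathbf G^2)&=\operatorname{tr}\mathbf G+(1-a)\operatorname{tr}\mathbf T^{-1}\mathbf G+\operatorname{tr}\mathbf T^{-1}\mathbf G(a\mathbf I-\mathbf N)\\&\le\operatorname{tr}\mathbf B+(1-a)k+a(C-1)-\operatorname{tr}\mathbf N-\operatorname{tr}\mathbf T^{-1}(a\mathbf N-\mathbf N^2).\end{aligned}\tag{5}$$
Here $\operatorname{tr}\mathbf T^{-1}\mathbf G\le k$, because $0\preceq\mathbf G\preceq\mathbf T$ and $\mathbf G$ has rank at most $k$.

*Eliminating $\mathbf T$.* Let $\mathbf W=\mathbf P(a\mathbf D-\mathbf D^2)^{1/2}$. Since $\mathbf N^2\preceq\mathbf P\mathbf D^2\mathbf P$, we have $a\mathbf N-\mathbf N^2\succeq\mathbf W\mathbf W'$. Expanding $\|\mathbf T^{1/2}\mathbf F-\mathbf T^{-1/2}\mathbf W\|_F^2\ge0$ therefore gives
$$\tfrac12\operatorname{tr}(\mathbf T\mathbf F\mathbf F')+\tfrac12\operatorname{tr}\mathbf T^{-1}(a\mathbf N-\mathbf N^2)\ge\operatorname{tr}\mathbf W'\mathbf F=\sum_j(1-p_j)\sqrt{\frac{d_j(a-d_j)p_j}{\pi_j}}.\tag{6}$$

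*Collecting terms.* Direct calculation gives
$$\operatorname{tr}\mathbf N=\sum_j\pi_j\mathbf v_j'\mathbf N\mathbf v_j,\qquad \mathbf v_j'\mathbf N\mathbf v_j=\frac{d_j(1-2\pi_j)}{\pi_j}+\sum_ld_l\pi_l,$$
and $H(\pi)-\mathrm{KL}(p\|\pi)=H(p)+\sum_j(p_j-\pi_j)\ln\pi_j$. A constant may be added to the coefficient of $p_j-\pi_j$ in every class, because $\sum_j(p_j-\pi_j)=0$. Combining (3)–(6) yields
$$L\le\frac{(1-a)k+a(C-1)}2+\mathbb E\sum_j\Psi(\pi_j,d_j,p_j(\mathbf x)).\qquad\square$$

It remains to choose the $d_j$. Frequent and rare classes need different choices.

**Lemma 4.3** (The scalar problem). *Let $n\ge2$, $a=2/n$ and $c=1-1/(2n)$. For every $\pi\in(0,1)$ there is $d\in(0,a]$ such that*
$$\Psi(\pi,d,p)\le\pi\Big(\ln n-1+\frac1n\Big)\quad\text{for all }p\in[0,1].$$

*Proof.* Put $t=n\pi$. We will twice use
$$t\big(\tfrac14-\ln t\big)\le e^{-3/4}<\tfrac12\qquad(t>0).\tag{7}$$

*Frequent classes, $t\ge1/2$.* Take $d=1/n$. Put $z=\sqrt{p/\pi}$ and $g(z)=2z^2\ln z-z^2+1$. Expanding the definition gives
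$$\Psi=-\pi\ln\pi-\frac{1-\pi}n+\frac\Delta n,\qquad \Delta=(z-1)^2\Big[\frac12+\frac{t(z+\frac12)}n\Big]-t\,g(z).\tag{8}$$
The claim is thus equivalent to $\Delta\le t\ln t-t+1$, whose right side is nonnegative.

Suppose $z\le2$. We have
$$g(z)-(z-1)^2\Big(1+\frac z2\Big)=2z^2\Big[\ln z-\frac{z+2-3/z}4\Big].$$
The bracket vanishes at $z=1$ and has derivative $(z-1)(3-z)/(4z^2)$, so it is nonnegative on $(0,2]$. The case $z=0$ follows by continuity. Using $n\ge2$,
$$\Delta\le(z-1)^2\big(\tfrac12-\tfrac34t\big)\le\max\big\{0,\tfrac12-\tfrac34t\big\}.\tag{9}$$
By (7), $\frac12-\frac34t\le t\ln t-t+1$, as required.

Suppose $z\ge2$. Since $t/n=\pi\le z^{-2}$, the bracket in (8) is at most $\frac12+\frac58=\frac98$. Also $g(2)>\frac94$, $g'(2)>\frac92$, and $g''>\frac92$ on $[2,\infty)$. Hence $g(z)\ge\frac94(z-1)^2$, and $t\ge\frac12$ gives $\Delta\le0$.

*Rare classes, $t<1/2$.* Take $d=a\eta$, where
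$$\eta=\frac{t\,\big(\ln(1/t)-1/(2n)\big)}{1-2t/n}.$$
We claim that $2t/3\le\eta\le1/2$. The upper bound is equivalent to $t\ln(1/t)+t/(2n)\le1/2$, which follows from (7). The lower bound is equivalent to
$$\ln(1/t)-\tfrac23+\big(\tfrac43t-\tfrac12\big)/n\ge0.$$
For $t\ge3/8$ this follows from $\ln2>\frac23$, and for $t<3/8$ it follows from $\ln\frac83>\frac23+\frac14$. Consequently $\eta(1-\eta)\ge\frac{2t}3(1-\frac{2t}3)\ge\frac49t$.

With this $d$, the coefficient of $p-\pi$ in $\Psi$ is $1-\ln n-1/n$. Writing $v=\sqrt{np}\in[0,\sqrt n]$, we obtain
$$\Psi-\pi\Big(\ln n-1+\frac1n\Big)\le\frac vn\Big[v\Big(1-\frac1n-2\ln v\Big)-\frac43\Big(1-\frac{v^2}n\Big)\Big].\tag{10}$$
For any $b>0$, the inequality $\ln(b/v)\le b/v-1$ gives
$$v\big(1-\tfrac1n-2\ln v\big)\le2b-v\big(1+\tfrac1n+2\ln b\big).$$

- If $v\le1$, take $b=2/3$. Since $1+2\ln\frac23>\frac16\ge\frac1{3n}$, the right side is at most $\frac43(1-v/n)\le\frac43(1-v^2/n)$.
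- If $v\ge1$, take $b=1$. The right side equals $1-v^2/n-(v-1)(1-v/n)$, which is at most $1-v^2/n$.

In both cases (10) is nonpositive. $\square$

All the suprema below are approached within one family of distributions.

**Lemma 4.4** (Nearly separated blocks). *Fix the priors, and partition the classes into $s+1\le k+1$ nonempty blocks. Let $Y$ be the block containing $y$. There are distributions on $\mathbb R^k$ with these priors and with $\Sigma\succ0$ along which, for $\Gamma=\Sigma$,*
$$\liminf L\ge H(y\mid Y)+s/2.$$

*Proof.* Let the blocks have masses $b_0,\dots,b_s$, and let $0<\theta<1$. Given $y$, let $U=Y$ with probability $\theta$, and otherwise draw $U$ independently from $b$. Put $\mathbf x=(\mathbb 1[U=1],\dots,\mathbb 1[U=s])$. Pad $\mathbf x$ to dimension $k$ with independent nondegenerate coordinates, which do not affect (1).

Classes in the same block have the same mean. So $L$ is $H(y\mid Y)$ plus the log loss of the forecast for $Y$. For $s=0$ this finishes the proof.

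Otherwise let $\mathbf z_u$ be the centred value of the first $s$ coordinates when $U=u$, and let $\mathbf S$ be their covariance. Block $i$ has centred mean $\theta\mathbf z_i$, and the pooled covariance is $(1-\theta^2)\mathbf S$. Moreover $\mathbf z_i'\mathbf S^{-1}\mathbf z_u=\mathbb 1[i=u]/b_i-1$. Up to a term independent of $i$, the log-probability given to block $i$ at $U=u$ is therefore
$$\ell_i(u)=\ln b_i+\frac{\theta\,\mathbb 1[i=u]-\theta^2/2}{(1-\theta^2)\,b_i}.$$
For $i\ne u$, the event $\{Y=i,\,U=u\}$ has probability $(1-\theta)b_ib_u$, and the loss on it is at least $\ell_u(u)-\ell_i(u)$. As $\theta\to1$, the product of these two quantities tends to $(b_i+b_u)/4$. The sum of these limits over ordered pairs $i\neq u$ is $s/2$. $\square$

### 4.2 BOUND FOR FISHER'S PROBABILITIES

**Theorem 4.5** (main). *Let $\kappa=\min(k,C-2)$. For every distribution as in Section 2 and every positive definite $\Gamma\succeq\Sigma$,*
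$$L\le\frac\kappa2+\ln(C-\kappa).$$
*For every $k\ge1$ and $C\ge2$, the right side is the supremum of $L$ over distributions with $\Gamma=\Sigma\succ0$.*

*Proof.* Put $n=C-\kappa\ge2$ and $a=2/n$. Either $k=\kappa$, or else $n=2$ and $a=1$. In both cases
$$\frac{(1-a)k+a(C-1)}2=\frac\kappa2+1-\frac1n.$$
Choose $c$ and the $d_j$ by Lemma 4.3. The sum in Lemma 4.2 is then at most $\ln n-1+1/n$, which proves the bound.

For sharpness, apply Lemma 4.4 with $\kappa$ singleton blocks and one block of $C-\kappa$ equally likely classes. As the priors of the singletons tend to zero, $H(y\mid Y)\to\ln(C-\kappa)$. $\square$

When $\kappa\ge1$, the extremal sequence has very rare classes. The next theorem shows that without them the worst case is almost as large.

**Theorem 4.6** (Fixed priors). *Let $k\ge C-1$, and let $L^*(\pi)$ be the supremum of $L$ over distributions with priors $\pi$ and $\Gamma=\Sigma\succ0$.*

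1. *For every $\pi$, we have $\frac{C-1}2\le L^*(\pi)\le\frac{C-1}2+\ln2-\frac12$.*
2. *If every $\pi_j\le1/4$, then $L^*(\pi)=\frac{C-1}2$.*
3. *If the priors are equal, then $L^*(\pi)=\max\{\ln C,\frac{C-1}2\}$.*

*Proof.* Part 1 follows from Lemma 4.4 with singleton blocks and from Theorem 4.5.

For part 2, put $w_j=4\pi_j\in(0,1]$ and apply Lemma 4.2 with
$$a=1,\qquad c=\ln4-\tfrac12,\qquad d_j=\frac{w_j(\frac12-\ln w_j)}{2-w_j}.$$
The coefficient of $p-\pi_j$ in $\Psi$ is then zero. Since $0\le1-w+w\ln w\le(1-w)^2$ on $(0,1]$,
$$0\le1-2d_j=\frac{2(1-w_j+w_j\ln w_j)}{2-w_j}\le1-w_j.$$
Thus $4d_j(1-d_j)\ge1-(1-w_j)^2\ge w_j$, that is, $d_j(1-d_j)\ge\pi_j$. It follows that $\Psi\le-p\ln p-(1-p)\sqrt p$. This is nonpositive, as one sees by putting $p=e^{-2u}$ and using $u\le\sinh u$.

In part 3, the case $C\ge4$ follows from part 2, since then $\ln C<(C-1)/2$. Let $C\in\{2,3\}$, so that $\ln C>(C-1)/2$. Use (8) with $n=2$ and $\pi=1/C$. Then $t\ge2/3$ and $z\le\sqrt3$, so (9) gives $\Delta\le0$. Lemma 4.2 now yields
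$$L\le\frac{C-1}2+\sum_j\Big(-\pi_j\ln\pi_j-\frac{1-\pi_j}2\Big)=\ln C.$$
Equality holds when $\mathbf x$ is independent of $y$. $\square$

For two classes the worst case can be found at each value of the Fisher ratio. This is the log loss counterpart of the moment bound on the error rate in Lanckriet et al. [2003].

**Proposition 4.7** (Two classes). *Let $y\in\{\pm1\}$ and $\Gamma=\Sigma\succ0$. Fix $\pi=P(y=1)$ and $J=(\mu_+-\mu_-)'\Sigma^{-1}(\mu_+-\mu_-)>0$. Put*
$$\tau=\ln\frac\pi{1-\pi},\qquad b=\frac J2+(2\pi-1)\tau,\qquad \xi^2=b^2+J+4\pi(1-\pi)\tau^2.$$
*The maximum of $L$ over distributions with these values of $\pi$ and $J$ is*
$$F(J)=\ln\big(2\cosh(\xi/2)\big)-b/2.$$
*Moreover $F(J)\to1/2$ as $J\to\infty$, and $\sup_JF(J)=\max\{h(\pi),1/2\}$.*

*Proof.* The log-odds $\ell$ of (1) have class means $\tau\pm J/2$ and pooled variance $J$. Hence $\mathbb E[y\ell]=b$ and $\mathbb E\ell^2=\xi^2$. The function $u\mapsto\ln\cosh\sqrt u$ is concave [Jaakkola and Jordan, 2000], so any log-odds $\ell$ satisfy
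$$\mathbb E\ln(1+e^{-y\ell})=\mathbb E\ln\big(2\cosh(\ell/2)\big)-\tfrac12\mathbb E[y\ell]\le\ln\Big(2\cosh\frac{\sqrt{\mathbb E\ell^2}}2\Big)-\tfrac12\mathbb E[y\ell].\tag{11}$$

For equality, take a scalar feature with values $\pm\xi$ and class means $\tau\pm J/2$, padded as in Lemma 4.4. This is possible because
$$\xi^2-\Big(\frac J2+|\tau|\Big)^2=J\Big(1-\frac{2|\tau|}{1+e^{|\tau|}}\Big)\ge0.$$
The feature has pooled variance $J$, so it equals its own log-odds.

Finally, $\xi^2=(b+1)^2-c_0$ with $c_0$ independent of $J$. Differentiation shows that $F'(J)$ has the sign of $c_0-\xi^2/\sinh^2(\xi/2)$, which increases with $J$. So $F$ has no interior local maximum. Its limits at zero and infinity are $h(\pi)$ and $1/2$. $\square$

### 4.3 BOUND FOR MATCHING PURSUIT KERNEL FISHER DISCRIMINANT ANALYSIS

We now pass from true moments to estimated ones. The bound holds for all subspaces at once, so it needs no compression term for the choice of basis.

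**Proposition 4.8.** *Suppose that $\|\phi\|\le R$ and that the $m$ training examples are drawn independently from $P$. Put*
$$\gamma=\sqrt{3/m}\,\big(2+\sqrt{2\ln(1/\delta)}\big),\qquad \varepsilon=\frac{2\gamma}{\min_j\hat\pi_j}.$$
*With probability at least $1-\delta$ the following holds whenever $\varepsilon<1$. For every $k$, every choice of $k$ basis vectors and every $\lambda\ge5\varepsilon R^2$, the output of Algorithm 1 has test log loss at most*
$$\frac{\kappa/2+\ln(C-\kappa)}{1-\varepsilon},\qquad\kappa=\min(k,C-2).$$

*Proof.* Apply Theorem 4.1 to $(\mathbf e_y,\ \mathbf e_y\otimes\phi/R,\ \phi\otimes\phi/R^2)$, which has norm at most $\sqrt3$. With probability at least $1-\delta$, each component has empirical mean within $\gamma$ of its expectation. Write $\hat{\mathbb E}$ for the empirical mean, and put
$$w_j=\hat\pi_j-(1-\varepsilon)\pi_j,\qquad \mathbf r_j=\hat{\mathbb E}\big[\phi\,\mathbb 1[y=j]\big]-(1-\varepsilon)\,\mathbb E\big[\phi\,\mathbb 1[y=j]\big].$$
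Then $w_j\ge\varepsilon\hat\pi_j-\gamma\ge\varepsilon\hat\pi_j/2$, and $\|\mathbf r_j\|\le(\varepsilon\hat\pi_j+\gamma)R\le\frac32\varepsilon\hat\pi_jR$.

Let $Q$ be the probability distribution on feature-label pairs obtained by adding to $(1-\varepsilon)P$ a mass $w_j$ at $(\mathbf r_j/w_j,\,j)$ for each $j$. Its priors and class means are exactly the empirical ones. Its second moment satisfies
$$(1-\varepsilon)\mathbb E\phi\phi'+\sum_j\frac{\mathbf r_j\mathbf r_j'}{w_j}\preceq\hat{\mathbb E}\phi\phi'+\big(\gamma+\tfrac92\varepsilon\big)R^2\,\mathbf I\preceq\hat{\mathbb E}\phi\phi'+\lambda\mathbf I.$$
After projection onto any $k$-dimensional subspace, the pooled covariance of $Q$ is therefore at most $\hat\Sigma+\lambda\mathbf I$. Theorem 4.5 bounds the loss under $Q$. The loss is nonnegative and $(1-\varepsilon)P\le Q$, which gives the result. $\square$

### 4.4 BOUND FOR RESCALED FORECASTS

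The large losses above come from the Gaussian formula. The moments themselves support better guarantees, as the next proposition shows. Its ingredients are classical: Fano's inequality, the bound (11), and the comparison of entropy with squared loss [Harremoës and Topsøe, 2001].

**Proposition 4.9.** *Assume $\Sigma\succ0$.*

1. *The forecast (2) has log loss at most $h(r)+r\ln(C-1)$. This is at most $\ln C$ and tends to zero with $r$.*
2. *Let $y\in\{\pm1\}$ and $\mu_+\ne\mu_-$. Let $f$ be the affine least squares predictor of $y$, and put $\rho^2=\mathbb Ef^2$. The forecast with log-odds $\frac f\rho\ln\frac{1+\rho}{1-\rho}$ has log loss at most $h(\frac{1-\rho}2)$. No forecast has a smaller worst case over distributions with the same priors, class means and pooled covariance.*

*Proof.* For part 1, orthogonality gives $\mathbb Ef_y=\mathbb E\|\mathbf f\|^2=1-r$. Maximising over probability vectors $p$,
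$$\ln\sum_je^{2\beta f_j}=\max_p\big[H(p)+2\beta p'\mathbf f\big]\le\beta\|\mathbf f\|^2+\max_p\big[H(p)+\beta\max_jp_j\big].$$
The last maximum is $\beta+\ln(1+(C-1)e^{-\beta})$. So the loss is at most $\beta r+\ln(1+(C-1)e^{-\beta})$, which equals $h(r)+r\ln(C-1)$.

In part 2, the upper bound is (11) with $\mathbb E[yf]=\rho^2$. For the lower bound, consider a new pair $(f,y)$ with $f\in\{\pm\rho\}$, the original value of $\mathbb Ef$, and $\mathbb E[y\mid f]=f$. It has the original expectations of $y$, $f$, $yf$ and $f^2$.

In the original distribution, $\mathbf x$ is an affine function of $f$ plus a centred residual that is uncorrelated with $f$ and $y$. Define the new $\mathbf x$ by the same formula, with an independent copy of the residual. All the prescribed moments are preserved. The conditional entropy of $y$ given $\mathbf x$ is now $h(\frac{1-\rho}2)$, and no forecast has a smaller loss. $\square$

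## 5 EXAMPLES

Table 1 evaluates Theorems 4.5 and 4.6. For many classes, the worst-case loss is linear in $C$, whereas the loss of the uniform forecast is logarithmic.

**Table 1:** Exact worst-case log loss, in nats.

| $C$ | Uniform forecast | $k=1$, all priors | $k\ge C-1$, all priors | $k\ge C-1$, equal priors |
|---|---|---|---|---|
| 2 | 0.693 | 0.693 | 0.693 | 0.693 |
| 3 | 1.099 | 1.193 | 1.193 | 1.099 |
| 4 | 1.386 | 1.599 | 1.693 | 1.500 |
| 10 | 2.303 | 2.697 | 4.693 | 4.500 |
| 100 | 4.605 | 5.095 | 49.693 | 49.500 |

The bad distributions are simple. Take two equally likely input points with opposite labels, and flip each label with probability $(1-\theta)/2$. With a radial basis function kernel and either point as the basis vector, the projected feature takes two values. At the true moments, Fisher's probabilities have loss
$$\frac\theta{1+\theta}+\ln\big(1+e^{-2\theta/(1-\theta^2)}\big).$$
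With 1% label noise, they assign probability about $e^{-49.5}$ to a mistake that occurs once in a hundred examples. Their loss is $0.495$. The forecast of Proposition 4.9(2) returns the true probabilities and has loss $0.056$.

## 6 CONCLUSIONS

We determined the worst-case log loss of Fisher's probabilities, at the true moments, for every feature dimension and number of classes. For two classes the probabilities offered by MPKFDA have a distribution-free guarantee of one bit. That guarantee does not improve beyond half a nat as the classes become better separated. For four or more equally likely classes and $k\ge C-1$, the probabilities can be worse than guessing. A rescaled least squares forecast built from the same moments avoids both defects.

We have not determined the worst case for every *fixed* prior and dimension. Lemma 4.4 gives the lower bound $H(y\mid Y)+s/2$ for each partition into $s+1\le k+1$ blocks. The best such partition gives the exact value in every case settled here, and we conjecture that it always does.
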